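# Consistent planning under model uncertainty with an $f$-divergence penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust utility with a discounted conditional $f$-divergence penalty in a Brownian filtration. Outside the entropic case the problem is in general time-inconsistent, so we look for a worst-case model that the agent has no incentive to revise later. We assume that $f$ is smooth, strictly convex, superlinear and finite at zero, with derivative bounds that allow entropy, $\chi^2$ and all Cressie–Read orders above one. The utilities and the discount rate are bounded, uniformly continuous functionals of the path of a diffusion with bounded Lipschitz coefficients. On every finite horizon, we prove that there is exactly one such equilibrium among the equivalent models with bounded cost. Its value is described by a nonlocal backward stochastic PDE, which reduces to the known quadratic BSDE for entropy. The equilibrium is also the limit in total variation of backward induction, along every sequence of time grids with vanishing mesh.

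**Key words:** Robust stochastic control, $f$-divergence, time inconsistency, backward stochastic partial differential equations, BMO martingales.

**MSC Classification (2020):** 93E20, 60H15, 91A15.

## 1. Introduction

An agent who distrusts a reference model $P$ can evaluate a utility stream by its worst expectation over other models, each charged for its distance to $P$. When the charge is discounted relative entropy, the model that is worst today remains worst tomorrow, and the value solves a quadratic BSDE [1, 5, 20]. Other divergences are also widely used. For instance, the $\chi^2$ divergence gives monotone mean-variance preferences [18]. They lose this consistency, and one must ask which model the agent ends up using and what replaces the BSDE.

**Literature review of the non-entropic problem.** Faidi, Matoussi and Mnif [9] introduced a family of discounted $f$-divergence penalties, one for each date $t$. If $Z_{t,s}$ is the likelihood ratio accumulated between $t$ and $s$, the cost at date $t$ is
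$$
J_t=E_t\Big[Z_{t,T}\,\mathcal U_{t,T}+\int_t^T\delta_sS_{t,s}f(Z_{t,s})\,ds+S_{t,T}f(Z_{t,T})\Big].\tag{1.1}
$$
Here $S$ is the discount factor with rate $\delta$, and $\mathcal U$ is the discounted utility. They proved that $J_0$ has a unique minimizer. They obtained a BSDE only for a second, time-consistent class of penalties.

There is a reason for this gap: law invariance and time consistency essentially force the entropic case [16, 3]. For Markovian data without discounting, the value with commitment has a viscosity description [2].

Without commitment, the standard solution is the consistent planning of Strotz [21], an equilibrium between the agent's successive selves [4, 12, 26]. In (1.1) the cost depends on the current value of the density, and the control is the volatility of that density. The control is unbounded, the diffusion is degenerate and the coefficients are random. Section 3.3 explains why the available well-posedness results do not cover this combination.

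**Main contributions.** Let $f$ satisfy (H1)–(H2) below, and let the data be bounded and uniformly continuous in the sense of (A1)–(A2). We prove three results, with no smallness, Markov or ellipticity assumption.

1. There is exactly one equilibrium among the equivalent models with bounded cost (Theorem 2.1).

2. Its value is $V_t=\varphi_t(1)$ and its Girsanov kernel is $\eta$, where $\varphi_T(z)=z\bar U+f(z)$ and
$$
d\varphi_t(z)=\Big[\delta_t\big(\varphi_t(z)-f(z)\big)-zU_t-\tfrac12z^2|\eta_t|^2\varphi_t''(z)-z\,\eta_t\cdot\chi_t'(z)\Big]dt+\chi_t(z)\cdot dW_t,\tag{1.2}
$$
$$
\eta_t=-\chi_t'(1)/\varphi_t''(1).\tag{1.3}
$$
This system has a unique solution in the class specified in Theorem 2.2.

3. The game with finitely many revision dates has a unique backward induction solution. As the mesh tends to zero, its values converge uniformly and its models converge in total variation (Theorem 3.1).

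The key observation is that the marginal cost $\varphi_t'(1)$ satisfies a maximum principle. This bounds the divergence of every equilibrium. It also makes oscillations in the past path decay, which allows a local solution to be continued over the whole horizon.

Our data are less general than those allowed in [9] for the problem with commitment. Unbounded or merely measurable data are not treated.

Section 2 contains the equilibrium and its backward equation. Section 3 deals with backward induction, related results and an example. Two technical proofs are in the Appendix.

## 2. Equilibrium under an $f$-divergence penalty

### 2.1 The setting

Let $\mathbb F$ be the augmented filtration of a $d$-dimensional Brownian motion $W$ on $[0,T]$. We write $E_\tau$ and $P_\tau$ for conditioning on $\mathcal F_\tau$. For a continuous path $x$, set $\|x\|_t=\sup_{s\le t}|x_s|$.

- **(A1)** The finite-dimensional process $X$ solves $dX_t=B(t,X)dt+\Sigma(t,X)dW_t$ from a deterministic point. The coefficients are bounded, Borel, non-anticipative and Lipschitz in the path, uniformly in $t$.
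- **(A2)** $\delta_t=\delta(t,X)\ge0$, $U_t=U(t,X)$ and $\bar U=\bar U(X)$. These functionals are bounded, Borel, non-anticipative and uniformly continuous in the path, uniformly in $t$.
- **(H1)** $f$ is continuous on $[0,\infty)$ and $C^6$ on $(0,\infty)$, with $f''>0$, $f(1)=0$ and $f(z)/z\to\infty$ as $z\to\infty$.
- **(H2)** $|z^jf^{(j)}(z)|\le C(1+|f(z)|)$ for $z>0$ and $1\le j\le6$.

The weights $\alpha,\bar\alpha,\beta$ of [9] are absorbed into $U,\bar U,f$. We put
$$
S_{t,s}=e^{-\int_t^s\delta_udu},\qquad \mathcal U_{t,T}=\int_t^TS_{t,s}U_sds+S_{t,T}\bar U,\qquad A=\|\bar U\|_\infty+T\|U\|_\infty,\qquad s_*=e^{-T\|\delta\|_\infty}.
$$
The weights of $f$ in (1.1) have total mass one, so adding a multiple of $z-1$ to $f$ does not change $J$. We therefore assume $f'(1)=0$, and then $f\ge0$.

A control is a progressive process $\eta$ with $\int|\eta|^2dt<\infty$ a.s. It defines $Z_{t,s}=\exp(\int_t^s\eta\,dW-\frac12\int_t^s|\eta|^2du)$ and the cost $J_t(\eta)$ in (1.1).

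**Definition 2.1.** A control $\eta$ on $[a,T]$ is *admissible* if $Z_{a,\cdot}$ is a martingale and $\sup_t\|J_t(\eta)\|_\infty<\infty$. Its model is $Q=Z_{a,T}\cdot P$. An admissible control is an *equilibrium* if, for almost every $t$ and every bounded control $v$,
$$
\varepsilon^{-1}\big(J_t(\eta+v\mathbf 1_{[t,t+\varepsilon]})-J_t(\eta)\big)^-\longrightarrow0\quad\text{in probability as }\varepsilon\downarrow0.
$$

Let $c_s(z)=zU_s+\delta_sf(z)$ and $\varphi_T(z)=z\bar U+f(z)$. We extend $J_t(\eta)=\varphi_t(1)$ to the convex function
$$
\varphi_t(z)=\varphi_t^\eta(z)=E_t\Big[\int_t^TS_{t,s}c_s(zZ_{t,s})ds+S_{t,T}\varphi_T(zZ_{t,T})\Big].\tag{2.1}
$$
Primes denote derivatives in $z$, and $D=z\,\partial_z$. Constants $C$ depend only on $f$, $T$, the dimensions, and the bounds and Lipschitz constants of the data.

On a time interval with right end $b$, write
$$
\|Y\|_{p,\tau}=(E_\tau|Y|^p)^{1/p},\qquad [\zeta]_{p,\tau}=\Big\|\Big(\int_\tau^b|\zeta|^2ds\Big)^{1/2}\Big\|_{p,\tau},\qquad \|\zeta\|_{BMO}=\sup_\tau\big\|[\zeta]_{2,\tau}\big\|_\infty,
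$$
where $\tau$ runs over stopping times. We use three classical facts [7, 15].

- **(B1)** We have $[\zeta]_{p,\tau}\le C_p\|\zeta\|_{BMO}$ and $\|\zeta\|_{BMO}\le C\sup_\tau\|[\zeta]_{1,\tau}\|_\infty$. For each $p$, if $\|\eta\|_{BMO}$ is small enough, then $\|\sup_{s\ge\tau}(Z_{\tau,s}\vee Z_{\tau,s}^{-1})\|_{p,\tau}\le C_p$.
- **(B2)** If $\|\theta\|_{BMO}\le K$, then $\mathcal E(\int\theta\,dW)$ is the density of a probability $R\sim P$. It satisfies a conditional reverse Hölder inequality with some exponent $q>1$. The BMO norms under $P$ and $R$ are equivalent. All constants depend only on $K$, and the roles of $P$ and $R$ can be exchanged.
- **(B3)** (Garsia's lemma.) Let $I$ be continuous, adapted and increasing, with $I_\tau=0$. If $E_\sigma[I_b-I_\sigma]\le E_\sigma Y$ for all stopping times $\sigma\ge\tau$, then $\|I_b\|_{p,\tau}\le p\|Y\|_{p,\tau}$ for $p\ge1$.

### 2.2 Characterization of equilibria and a priori estimates

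We begin with estimates for an arbitrary admissible control. For such a control, $K=\sup_t\|E_tf(Z_{t,T})\|_\infty$ is finite.

**Lemma 2.1.** *There are $\nu\ge1$, depending only on $f$, a constant $C_K$ and a positive continuous function $\gamma_K$ such that $\|\eta\|_{BMO}\le C_K$ and*
$$
|D^j\varphi_t(z)|\le C_K(1+z^\nu)\quad(0\le j\le6),\qquad \varphi_t''(z)\ge\gamma_K(z).\tag{2.2}
$$

*Proof.* By the Fatou and Jensen inequalities, $E_\tau f(Z_{\tau,\sigma})\le K$ for all stopping times $\tau\le\sigma$. The function $f(z)/z$ increases to infinity on $[1,\infty)$. So for $\bar z=\bar z(K)$ large,
$$
Q_\tau\big(Z_{\tau,\sigma}\notin(1/\bar z,\bar z)\big)\le 1/\bar z+K\bar z/f(\bar z)\le1/2.\tag{2.3}
$$
Apply this to successive exit times, restarting the ratio at each of them. The number of exits has $Q_\tau$-mean at most one, so $E^Q_\tau\sup_s|\log Z_{\tau,s}|\le2\log\bar z$. Since $\log Z-\frac12\int|\eta|^2$ is a local $Q$-martingale, $E^Q_\tau\int_\tau^T|\eta|^2\le4\log\bar z$. Now (B2) gives the BMO bound.

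By (H2), $|D^jf|\le C(1+f)$. Integrating the case $j=1$ gives
$$1+f(zy)\le C(1+z^\nu)(1+f(y)).$$
We may therefore differentiate under the expectation in (2.1), which yields the upper bounds. Finally, by (2.3),
$$
\varphi_t''(z)\ge s_*E_t\big[Z_{t,T}^2f''(zZ_{t,T})\big]\ge\frac{s_*}{2\bar z}\min_{[z/\bar z,\,z\bar z]}f''.\qquad\square
$$

For a stopping time $\tau$ and $y>0$, consider the martingale
$$
M_t(y)=\int_\tau^tS_{\tau,s}c_s(yZ_{\tau,s})ds+S_{\tau,t}\varphi_t(yZ_{\tau,t}),\qquad t\ge\tau.\tag{2.4}
$$

**Lemma 2.2.** *There is a random field $\chi$ such that (1.2) holds, in the Sobolev space $H^4_{loc}(0,\infty)$. Moreover $dM_t=n_t\cdot dW_t$, where*
$$
n_t(y)=S_{\tau,t}\big[\chi_t+\eta_tD\varphi_t\big](yZ_{\tau,t}).\tag{2.5}
$$
*The process $\mathfrak a_t=1+|\eta_t|+\max_{j\le2}\sup_{1/2\le z\le2}|\chi_t^{(j)}(z)|$ satisfies $\|\mathfrak a\|_{BMO}\le C_K$.*

*Proof.* First let $\tau$ be the initial time. For every compact interval $I\subset(0,\infty)$, $M$ is the conditional expectation of an integrable $H^6(I)$-valued variable. Hence it is a continuous stochastic integral in $H^6(I)$. Define $\chi$ by (2.5) and solve (2.4) for $\varphi_t(z)$, taking $y=z/Z_{\tau,t}$. Evaluation and dilation are $C^2$ operations with a loss of two derivatives, so the Itô–Wentzell formula applies. It gives (1.2), and then (2.5) for every $\tau$.

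Let $\tau_0=\tau$, and let $\tau_{i+1}$ be the exit time of $Z_{\tau_i,\cdot}$ from $(1/2,2)$, capped at $T$. On $[\tau_i,\tau_{i+1}]$, the martingale (2.4) started at $\tau_i$ is bounded in $H^3(1/4,4)$, by (2.2). Thus (2.5) and Sobolev's inequality give
$$E_{\tau_i}\int_{\tau_i}^{\tau_{i+1}}\mathfrak a^2\le C_K\mathbf 1_{\{\tau_i<T\}}.$$
Also
$$P_{\tau_i}(\tau_{i+1}<T)\le4E_{\tau_i}(Z_{\tau_i,\tau_{i+1}}-1)^2\le16E_{\tau_i}\int_{\tau_i}^{\tau_{i+1}}|\eta|^2.$$
Summing over $i$ finishes the proof. $\square$

Set $\lambda_t=\varphi_t'(1)$ and $m_t=\varphi_t''(1)$, and define
$$
F_t(\eta):=\chi_t'(1)+m_t\eta_t=S_{\tau,t}^{-1}(Dn_t)(1/Z_{\tau,t})-\lambda_t\eta_t.\tag{2.6}
$$
The second equality follows from (2.5).

**Proposition 2.1.** *An admissible control is an equilibrium if and only if $F(\eta)=0$, $dt\otimes dP$-a.e.*

The proof is in the Appendix. The next result is the maximum principle announced in the introduction.

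**Proposition 2.2.** *Let $\eta$ be an equilibrium on $[a,T]$. Then*
$$
d\lambda_t=(\delta_t\lambda_t-U_t)dt-m_t\eta_t\cdot(dW_t-\theta_tdt),\qquad \theta_t=-\frac{\chi_t''(1)+\frac12\varphi_t'''(1)\eta_t}{m_t}.\tag{2.7}
$$
*Moreover $|\lambda|\le A$, $K\le K_0:=(2A+f(0))/s_*$, and $\|\theta\|_{BMO}\le C$.*

*Proof.* Differentiate (1.2) at $z=1$ and use $\chi'(1)=-m\eta$ and $f'(1)=0$. This gives (2.7), with $\lambda_T=\bar U$.

By Lemmas 2.1 and 2.2, $\lambda$ is bounded and $\|\theta\|_{BMO}\le C_K$. Let $R$ be the probability with kernel $\theta$. Then $\lambda_t=E_t^R[\mathcal U_{t,T}]$, so $|\lambda|\le A$. Convexity of $\varphi_t$ now gives
$$
-A+s_*E_tf(Z_{t,T})\le\varphi_t(1)\le\varphi_t(0)+\varphi_t'(1)\le f(0)+A.\tag{2.8}
$$
Hence $K\le K_0$, and the two lemmas apply with $K_0$. $\square$

**Lemma 2.3.** *Let $\eta$ be an equilibrium on $[a,T]$, and let $a\le b\le T$ with $b-a\le\varepsilon\le1$. Suppose that for every stopping time $\tau\in[a,b]$ there is an $\mathcal F_\tau$-measurable $l_\tau$ with $|l_\tau|\le C$ and $E_\tau|\lambda_b-l_\tau|\le\varepsilon$. Then $\|\eta\mathbf 1_{[a,b]}\|_{BMO}\le C\varepsilon^{1/C}$.*

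*Proof.* By (2.7), boundedness and the reverse Hölder inequality,
$$
E^R_\tau\int_\tau^bm^2|\eta|^2\le2E_\tau^R|\lambda_b-l_\tau|^2+C\varepsilon^2\le C\varepsilon^{1/C}.
$$
Conclude with $m\ge\gamma_{K_0}(1)$ and (B2). $\square$

### 2.3 Existence and uniqueness of the equilibrium model

Let $\mathcal K$ be the set of $C^5$ functions on $(0,\infty)$, with locally Lipschitz fifth derivative, that satisfy (2.2) with $K=K_0$. The bound for $j=6$ is required almost everywhere. Every equilibrium has $\varphi_t\in\mathcal K$. With $w(z)=(z\vee z^{-1})^{\nu+1}$, put
$$
|u|_*=\max_{j\le5}\sup_z\frac{|D^ju(z)|}{w(z)},\qquad |u|_{\mathbb H}^2=\sum_{j\le3}\int_0^\infty\frac{|D^ju(z)|^2}{w(z)^4}\frac{dz}z.
$$
The set $\mathcal K$ is compact for $|\cdot|_*$. We have $|u|_{\mathbb H}\le C|u|_*$ and $|u(y\,\cdot)|_*\le w(y)|u|_*$. For $j\le2$, and for $\Phi\in\mathcal K$ or $\Phi=c_s$,
$$
|D^ju(z)|\le Cw(z)^2|u|_{\mathbb H},\qquad |\Phi(y\,\cdot)-\Phi(\hat y\,\cdot)|_*\le C\big(w(y)+w(\hat y)\big)|\log(y/\hat y)|.\tag{2.9}
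$$

**Definition 2.2.** An $\mathcal F_b$-measurable $\Phi$ with values in $\mathcal K$ is *$\varepsilon$-flat on $[a,b]$* if $b-a\le\varepsilon$ and the following holds. For every stopping time $\tau\in[a,b]$ there is an $\mathcal F_\tau$-measurable $\bar\Phi$, with values in $\mathcal K$, such that $\big\||\Phi-\bar\Phi|_*\big\|_{32,\tau}\le\varepsilon$.

Let $\mathcal B_r$ be the closed BMO ball of radius $r$ of controls on $[a,b]$. For small $r$ and $\eta\in\mathcal B_r$, define $\varphi,M,n,\lambda,F$ as above, with $(b,\Phi)$ in place of $(T,\varphi_T)$. The process $n$ is measured in $\mathbb H$.

The symbol $\Lambda$ denotes a variable of the form $C\sup_{\tau\le s\le b}(Z_{\tau,s}\vee Z_{\tau,s}^{-1})^C$, the supremum also running over the one or two controls under discussion. Only finitely many exponents occur. By (B1), we can take $r_0$ below so small that $\|\Lambda\|_{64,\tau}\le C$ on $\mathcal B_{r_0}$.

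**Proposition 2.3.** *There are constants $0<\varepsilon_0\le r_0$ such that the following holds whenever $\Phi$ is $\varepsilon$-flat on $[a,b]$ with $\varepsilon\le\varepsilon_0$.*

*(i) $F$ has exactly one zero $\eta^\circ$ in $\mathcal B_{r_0}$, and $\|\eta^\circ\|_{BMO}\le C\varepsilon$. If $\Phi$ and the data on $[a,b]$ depend only on the increments of $W$ after $a$, so does $\eta^\circ$.*

*(ii) For $\eta\in\mathcal B_r$ with $\varepsilon\le r\le r_0$, we have $\|F(\eta)\|_{BMO}\le C$, $[n]_{16,\tau}\le Cr$, and*
$$
|\varphi^\eta_\tau-\varphi^{\eta^\circ}_\tau|_*\le C[\eta-\eta^\circ]_{8,\tau},\qquad [\eta-\eta^\circ]_{8,\tau}\le C[F(\eta)]_{8,\tau}.
$$

*(iii) Let $\tilde\eta\in\mathcal B_{r_0}$ be a zero for other data $(\tilde\Phi,\tilde\delta,\tilde U)$ with the same bounds, and let $\tilde\varphi$ be its cost function. Then $|\tilde\varphi_\tau-\varphi_\tau^{\eta^\circ}|_*\le C\|\mathfrak d\|_{16,\tau}$, where*
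$$\mathfrak d=|\Phi-\tilde\Phi|_*+\int_\tau^b\big(|\delta-\tilde\delta|+|U-\tilde U|\big)ds.$$

The proof, a contraction argument in BMO, is in the Appendix.

**Corollary 2.1.** *There is $\varepsilon_1\in(0,\varepsilon_0]$ with the following property. If there is a unique equilibrium on $[b,T]$ and its $\varphi_b$ is $\varepsilon_1$-flat on $[a,b]$, then there is a unique equilibrium on $[a,T]$. It equals $\eta^\circ$ on $[a,b]$.*

*Proof.* Concatenate $\eta^\circ$ with the given equilibrium. For $t\in[a,b]$,
$$E_tf(Z_{t,T})\le C(1+K_0)E_t[1+Z_{t,b}^\nu]\le C,$$
so the concatenation is admissible. By the tower property, its cost function agrees on $[a,b]$ with the local one. It is therefore an equilibrium, by Proposition 2.1.

Any equilibrium on $[a,T]$ agrees with the given one after $b$. By Lemma 2.3, its restriction to $[a,b]$ lies in $\mathcal B_{r_0}$ if $\varepsilon_1$ is small. This restriction is a zero of $F$, so it equals $\eta^\circ$. $\square$

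**Theorem 2.1.** *Assume (A1)–(A2) and (H1)–(H2). There is exactly one equilibrium $\eta^*$ on $[0,T]$, up to $dt\otimes dP$-null sets, and $\|\eta^*\|_{BMO}\le C$. Its cost function is $\varphi_t=\Psi_t(X)$, where the non-anticipative maps $\Psi_t$, from paths to $(\mathcal K,|\cdot|_*)$, have a common modulus of continuity.*

*Proof.* A *scenario from $t$* is a solution on $[t,T]$ of the equation in (A1), with an arbitrary $\mathcal F_t$-measurable continuous path on $[0,t]$. It is also a scenario from any later time. We write $X^{t,x}$ when the initial path $x$ is deterministic. All the previous estimates hold in every scenario, with the same constants. For scenarios $X,\tilde X$ from $t$ and stopping times $\tau\ge t$, standard estimates give
$$
\Big\|\sup_{\tau\le s\le(\tau+h)\wedge T}|X_s-X_\tau|\Big\|_{4,\tau}\le C\sqrt h,\qquad \big\|\|X-\tilde X\|_T\big\|_{2,t}\le C\|X-\tilde X\|_t.\tag{2.10}
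$$

Call $t$ *good* if every scenario from $t$ has a unique equilibrium on $[t,T]$, and $\varphi_t=\Psi_t(X)$ for one map $\Psi_t$ that is uniformly continuous for $\|\cdot\|_t$. The time $T$ is good.

*First step: extension to the left of a good time.* Suppose that $b$ is good and that
$$
\|x-\tilde x\|_b\le\rho\ \Longrightarrow\ |\Psi_b(x)-\Psi_b(\tilde x)|_*\le\varepsilon_1/2.\tag{2.11}
$$
Take $\bar\Phi=\Psi_b(X_{\cdot\wedge\tau})$. By (2.10), there is $h>0$, depending only on $\rho$, such that $\Psi_b(X)$ is $\varepsilon_1$-flat on $[t,b]$ for every $t\in[(b-h)^+,b]$ and every scenario from $t$. Corollary 2.1 gives a unique equilibrium on $[t,T]$.

For $X^{t,x}$, Proposition 2.3(i) shows that $\varphi_t$ is deterministic. Call it $\Psi_t(x)$. For a general scenario, Proposition 2.3(iii) and (2.10) give
$$|\varphi_t-\Psi_t(x)|_*\le\bar\omega(\|X-x\|_t),$$
with a modulus $\bar\omega$ independent of $t$. Thus the $\Psi_t$ have modulus $\bar\omega$. Letting $x$ run through a countable dense set gives $\varphi_t=\Psi_t(X)$. So all these $t$ are good.

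*Second step: decay of oscillations.* Suppose that $t_*<T$ and that every time in $(t_*,T]$ is good. Put $\lambda_t(x)=\Psi_t(x)'(1)$ and
$$
\omega(\rho)=\sup\big\{|\lambda_t(x)-\lambda_t(\tilde x)|:\ t_*<t\le(t_*+\rho)\wedge T,\ \|x-\tilde x\|_t\le\rho\big\}\le2A.
$$
We claim that $\omega(0+)=0$.

Fix $\rho>0$ and $s\in(t_*,(t_*+\rho)\wedge T]$. Let $\rho'<s-t_*$, $t\in(t_*,t_*+\rho']$ and $\|x-\tilde x\|_t\le\rho'$. Write $X=X^{t,x}$ and $\tilde X=X^{t,\tilde x}$. Let $R,\tilde R$ be the corresponding measures from Proposition 2.2, with kernels equal to zero before $t$. By (2.7),
$$
|\lambda_t(x)-\lambda_t(\tilde x)|\le\big|E^R\lambda_s(X)-E^{\tilde R}\lambda_s(X)\big|+E^{\tilde R}|\lambda_s(X)-\lambda_s(\tilde X)|+C(s-t_*).
$$
Since $s$ is fixed and good, the second term tends to zero with $\rho'$, uniformly in $t,x,\tilde x$. This uses (2.10) and the reverse Hölder inequality.

For the first term, the bound on $\theta$ gives $E|\log(dR/dP)|\le C$, and likewise for $\tilde R$. With $P$-probability at least $1/2$, both densities therefore exceed $e^{-4C}$. Hence
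$$\sup_G|R(G)-\tilde R(G)|\le1-\kappa,$$
where $\kappa>0$ depends on none of our choices.

On the event $G=\{\sup_{t\le u\le s}|X_u-X_t|\le\rho/2\}$, the variable $\lambda_s(X)$ lies in a deterministic interval of length at most $\omega(\rho)$. So the first term is at most
$$(1-\kappa)\omega(\rho)+2A\big(R(G^c)+\tilde R(G^c)\big).$$
These two probabilities tend to zero as $s\downarrow t_*$, uniformly, again by (2.10) and reverse Hölder.

Letting first $\rho'\downarrow0$ and then $s\downarrow t_*$, we get $\omega(0+)\le(1-\kappa)\omega(\rho)$. Letting $\rho\downarrow0$ proves the claim.

*Third step: crossing $t_*$.* Let $\iota(s)$ be the supremum of $\|\eta\mathbf 1_{[t,s]}\|_{BMO}$ over $t\in(t_*,s)$ and over the equilibria of all scenarios from $t$. Apply Lemma 2.3 with $l_\tau=\lambda_s(X_{\cdot\wedge\tau})$. The second step and (2.10) give $\iota(s)\to0$ as $s\downarrow t_*$.

Once $\iota(s)\le r_0$, the martingale property of (2.4), together with (2.9) and (B1), gives
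$$
\big|\Psi_t(x)-E\Psi_s(X^{t,x})\big|_*\le C\big(\iota(s)+s-t_*\big),\qquad t_*<t<s.
$$
Fix $s$ so that the right side is at most $\varepsilon_1/8$. By (2.10), the maps $x\mapsto E\Psi_s(X^{t,x})$, $t<s$, have a common modulus of continuity. Therefore (2.11) holds with one $\rho$ for all $b\in(t_*,s)$. Apply the first step with $b<t_*+h/2$. All times in a neighbourhood of $t_*$ in $[0,T]$ are then good, with a common modulus.

Let $t_*$ be the infimum of the times $t$ such that $(t,T]$ is good. The first step gives $t_*<T$. The third gives $t_*=0$ and shows that $0$ is good. Every point of $[0,T]$ now has a neighbourhood with a common modulus, so compactness gives a single modulus. The BMO bound follows from Proposition 2.2 and Lemma 2.1. $\square$

### 2.4 Backward equation for the dynamic value process

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, the pair $(\varphi,\chi)$ associated with $\eta^*$ solves (1.2)–(1.3) with $\varphi_T(z)=z\bar U+f(z)$. It is the only solution such that:*

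- *$\varphi$ is a continuous $H^4_{loc}$-valued semimartingale, $\varphi''(1)>0$ and $\varphi(1)$ is bounded;*
- *$Z_{0,\cdot}$ is a positive martingale, and $\varphi_t(yZ_{0,t})$ is of class (D) for each $y>0$.*

*The value $V=\varphi(1)$ satisfies*
$$
dV_t=\Big(\delta_tV_t-U_t+\frac{|\chi_t'(1)|^2}{2m_t}\Big)dt+\chi_t(1)\cdot dW_t,\qquad V_T=\bar U.\tag{2.12}
$$

*Proof.* Existence follows from Theorem 2.1, Lemma 2.2 and Proposition 2.1. The class (D) property follows from (2.4). Setting $z=1$ gives (2.12).

For any solution in the stated class, the Itô–Wentzell formula makes (2.4) a local martingale. Localize and pass to the limit, using the class (D) property and, for the running penalty, monotone convergence. This gives $\varphi=\varphi^\eta$. So $\eta$ is admissible, and (1.3) says that $F(\eta)=0$. Hence $\eta=\eta^*$. $\square$

**Remark 2.1.** Equation (2.12) links the two classes of penalties in [9]. Put
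$$H_t(v)=\tfrac12m_t|v|^2+\big(\chi_t'(1)-\chi_t(1)\big)\cdot v.$$
For every $v\in BMO$, with model $Q^v$, Girsanov's theorem and (2.12) give
$$
E_t^{Q^v}\Big[\mathcal U_{t,T}+\int_t^TS_{t,s}H_s(v_s)ds\Big]=V_t+\tfrac12E_t^{Q^v}\int_t^TS_{t,s}m_s|v_s-\eta^*_s|^2ds.
$$
So $\eta^*$ is the unique BMO minimizer, at all dates, for a time-consistent quadratic penalty. This penalty is random, depends on the utilities, and may take negative values.

## 3. Backward induction

### 3.1 The game with finitely many dates

Fix a grid $\pi$: $0=t_0<\dots<t_N=T$, with mesh $|\pi|$. At date $t_k$ the agent chooses an $\mathcal F_{t_{k+1}}$-measurable likelihood ratio $\ell\ge0$ with $E_{t_k}\ell=1$, taking later choices as given. The running cost of a period is evaluated at the density reached at its end.

Start from $\varphi^\pi_N=\varphi_T$ and define
$$
G_k(z)=\int_{t_k}^{t_{k+1}}S_{t_k,s}c_s(z)ds+S_{t_k,t_{k+1}}\varphi^\pi_{k+1}(z),
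$$
$$
\ell_k=\operatorname*{argmin}_\ell E_{t_k}G_k(\ell),\qquad\varphi_k^\pi(z)=E_{t_k}G_k(z\ell_k).
$$
Thus $\varphi_k^\pi$ is given by (2.1), with $Z_{t_k,s}$ replaced by $\ell_k\cdots\ell_j$ for $s\in(t_j,t_{j+1}]$. The ratios may vanish. We use the convention $DG_k(0)=0$.

**Lemma 3.1.** *Each $\ell_k$ exists and is unique. We have $\ell_k\le C$ and $\varphi_k^\pi\in\mathcal K$. With $y_k=(\varphi_k^\pi)'(1)$, we have $DG_k(\ell_k)=y_k\ell_k$. Moreover $\ell_k-1$ has the sign of $y_k-G_k'(1)$, and*
$$
C^{-1}|y_k-G_k'(1)|\le|\ell_k-1|\le C|y_k-G_k'(1)|.\tag{3.1}
$$

*Proof.* We argue by backward induction, adding the claim $|y_k|\le A_k:=\|\bar U\|_\infty+(T-t_k)\|U\|_\infty$. The induction hypothesis and Jensen's inequality give
$$|G_k'(1)|\le A_k,\qquad G_k''\ge\gamma_{K_0},\qquad G_k(z)\ge s_*f(z)-Az.$$
Also $G_k(0)=f(0)$.

Let $I_k(y)$ minimize $G_k(z)-yz$ over $z\ge0$. It is continuous and nondecreasing in $y$, and bounded by $C$ for $|y|\le A$. Since $I_k(-A_k)\le1\le I_k(A_k)$, there is an $\mathcal F_{t_k}$-measurable $y\in[-A_k,A_k]$ with $E_{t_k}I_k(y)=1$. By strict convexity, $\ell_k=I_k(y)$ is the unique minimizer.

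We have $G_k'(\ell_k)=y$ where $\ell_k>0$. Hence $DG_k(\ell_k)=y\ell_k$, and $y_k=y$. The sign statement and (3.1) follow because $G_k'$ is increasing, $|y_k-G_k'(1)|\le2A$, and $C^{-1}\le G_k''\le C$ on $[1/2,2]$.

Finally, (2.8) gives $E_{t_k}f(\ell_k\cdots\ell_{N-1})\le K_0$. The proof of (2.2) then applies unchanged, so $\varphi_k^\pi\in\mathcal K$. $\square$

### 3.2 Convergence to the equilibrium model

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, as $|\pi|\to0$,*
$$
\max_k\|\varphi_k^\pi(1)-V_{t_k}\|_\infty\to0,\qquad E\big|\ell_0\cdots\ell_{N-1}-Z^{\eta^*}_{0,T}\big|\to0.
$$

*Proof.* Let $r\le r_0$ be a constant to be chosen later. By Theorem 2.1, (2.10) and Proposition 2.3(i), there is $h\in(0,r]$ with the following property. On every interval $[a,b]$ of length at most $h$, $\varphi_b$ is $(r\wedge\varepsilon_1)$-flat and $\|\eta^*\mathbf 1_{[a,b]}\|_{BMO}\le r/2$.

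Let $\alpha>0$ be small compared with $r$. Below, constants do not depend on $r$ or $\alpha$. The symbol $o(1)$ denotes deterministic quantities that vanish with $|\pi|$, for fixed $r$ and $\alpha$, uniformly in the grid indices. Put $e_j=\big\||\varphi^\pi_j-\varphi_{t_j}|_*\big\|_\infty$.

*First step: one period.* Choose $\rho$ such that every $\Psi_t$ varies by at most $\alpha$ between paths at distance at most $\rho$. Let $B_j$ be the event that $X$ moves by more than $\rho$ from $X_{t_j}$ during $[t_j,t_{j+1}]$. By (2.10),
$$P_{t_j}(B_j)\le C\rho^{-4}(t_{j+1}-t_j)^2.$$
Put $p_j=\Psi_{t_{j+1}}(X_{\cdot\wedge t_j})'(1)$.

Suppose that $e_{j+1}\le\alpha$ and that $|\pi|$ is small. Then $|G_j'(1)-p_j|\le3\alpha$ outside $B_j$. On $\{y_j>p_j+4\alpha\}$, (3.1) gives $\ell_j\ge1+\alpha/C$ outside $B_j$. Since $E_{t_j}\ell_j=1$, this event is null. The event $\{y_j<p_j-4\alpha\}$ is null for the same reason, using $\ell_j\le C$. Hence
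$$
|y_j-p_j|\le4\alpha,\qquad|\ell_j-1|\le C_1\alpha+C\mathbf 1_{B_j}.\tag{3.2}
$$

*Second step: stopped controls.* Fix a grid point $b=t_l$. On the cell $(t_j,t_{j+1}]$, put $L_t=E_t\ell_j$, and write $dL=L\eta^\pi\cdot dW$ while $L>0$. Let $\sigma_k$ be the first time after $t_k$ at which $|L-1|\ge2C_1\alpha$, capped at $b$. We assume $2C_1\alpha\le1/2$. Define, on $[t_k,b]$,
$$\eta^k=\eta^\pi\mathbf 1_{(t_k,\sigma_k]},\qquad d_k=\big\|[\eta^k-\eta^*]_{8,t_k}\big\|_\infty.$$
Let $t_k\in[b-h,b)$, and assume that $e_j+d_j\le\alpha$ for $k<j\le l$. We shall show that
$$
e_k+d_k\le C_2(r\alpha+e_l)+o(1).\tag{3.3}
$$

Let $\mathfrak B$ be the union, over $k\le j<l$, of $B_j$ and of the event that $|L-1|$ reaches $2C_1\alpha$ in cell $j$. By (3.2) and Doob's inequality, $P_{t_k}(\mathfrak B)=o(1)$.

Take a stopping time in cell $j$. The rest of that cell contributes at most $C\alpha$ to the BMO norm of $\eta^k$, because the stopped martingale $L$ stays within $2C_1\alpha$ of $1$. After $t_{j+1}$ we have $|\eta^k|\le|\eta^{j+1}|$, which contributes at most $d_{j+1}+r/2$. Hence $\eta^k\in\mathcal B_r$, and likewise $\eta^j\in\mathcal B_r$ for $j>k$.

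*Third step: $\eta^k$ is almost a zero of $F$.* Write $\tau=t_k$ and $\sigma=\sigma_k$. Let $Z=Z_{\tau,\cdot}$, $\varphi^k$, $\lambda^k$, $M$, $n$ be the local objects for $\eta^k$, with terminal condition $\varphi_b$. Put $Z_j^\pi=\ell_k\cdots\ell_{j-1}$. On cell $j$, define
$$
M_t^\pi(y)=\sum_{i=k}^{j-1}\int_{t_i}^{t_{i+1}}S_{\tau,s}c_s(yZ^\pi_{i+1})ds+S_{\tau,t_j}E_tG_j(yZ_j^\pi\ell_j).
$$
This is a martingale starting from $\varphi_k^\pi$. Let $n^\pi$ be its integrand. Up to $\sigma$, we have $Z_{t_j}=Z_j^\pi$ and $Z_t=Z_{t_j}L_t$ on cell $j$.

Outside $\mathfrak B$, we have $\sigma=b$, and (2.9) gives $|M_b-M_b^\pi|_*\le\Lambda(h\alpha+e_l)$. On $\mathfrak B$, we have $|M_\sigma|_*+|M_\sigma^\pi|_*\le\Lambda$, since $\ell_j\le C$. Optional stopping and the Burkholder–Davis–Gundy inequality in $\mathbb H$ give
$$
|\varphi_\tau^k-\varphi_k^\pi|_*+\big[(n-n^\pi)\mathbf 1_{(\tau,\sigma]}\big]_{16,\tau}\le C(r\alpha+e_l)+o(1).\tag{3.4}
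$$

Since $DG_j(\ell_j)=y_j\ell_j$, on cell $j$ and before $\sigma$ we have
$$Dn_t^\pi(1/Z_{t_j})=S_{\tau,t_j}y_jL_t\eta_t^k.$$
Therefore (2.6) can be written there as
$$
\begin{aligned}
F_t(\eta^k)={}&S_{\tau,t}^{-1}\big[Dn_t(1/Z_t)-Dn_t(1/Z_{t_j})\big]+S_{\tau,t}^{-1}D(n_t-n_t^\pi)(1/Z_{t_j})\\
&+\big(S_{t_j,t}^{-1}y_jL_t-\lambda_t^k\big)\eta_t^k.
\end{aligned}
$$
We estimate the three terms in $[\cdot]_{8,\tau}$.

- The first is at most $\Lambda\alpha|n_t|_{\mathbb H}$. By Proposition 2.3(ii), it contributes $Cr\alpha$.
- The second is at most $\Lambda|n_t-n_t^\pi|_{\mathbb H}$, and is controlled by (3.4).
- For the third, use
$$
\lambda_t^k=E_t\Big[\int_t^{t_{j+1}}S_{t,s}Dc_s(Z_{t,s})ds+S_{t,t_{j+1}}D\varphi^k_{t_{j+1}}(Z_{t,t_{j+1}})\Big],
$$
where the ratios are $1+O(\alpha)$. Outside $\mathfrak B$, $\varphi^k_{t_{j+1}}$ coincides with $\varphi^{j+1}_{t_{j+1}}$. By Proposition 2.3(ii), the latter is within $Cd_{j+1}$ of $\varphi_{t_{j+1}}$. Thus $|\lambda_t^k-p_j|\le C\alpha+CP_t(\mathfrak B)$. By (3.2) and Doob's inequality, this term contributes $Cr\alpha+o(1)$.

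The interval $(\sigma,b]$ is empty outside $\mathfrak B$, and $\|F(\eta^k)\|_{BMO}\le C$. So that interval contributes $o(1)$. Altogether,
$$[F(\eta^k)]_{8,\tau}\le C(r\alpha+e_l)+o(1).$$
Proposition 2.3(ii) and (3.4) now give (3.3), and we may assume $C_2\ge1$.

*Fourth step: conclusion.* Choose $r$ with $C_2r\le1/3$. If $e_l\le\alpha/(3C_2)$ and $|\pi|$ is small, then (3.3) gives, by backward induction, $e_k+d_k\le\alpha$ for all $t_k\in[b-h,b]$.

For $|\pi|\le h/2$, split $[0,T]$ into at most $2T/h+1$ blocks of length at most $h$, with endpoints on the grid. Since $e_N=0$ and $\alpha$ is arbitrary, induction over the blocks gives $\max_ke_k\to0$.

On each block, the product of the $\ell_j$ equals the density of $\eta^k$ outside $\mathfrak B$, and $d_k\le\alpha$. So its ratio to the density of $\eta^*$ on that block tends to $1$ in probability. Multiply over the blocks and apply Scheffé's lemma. $\square$

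### 3.3 A comparison with related results

For $f(z)=\beta(z\log z-z+1)$, we have $\varphi_t(z)=zV_t+f(z)$. Then $m=\beta$ and $\chi'(1)=\chi(1)$, so (2.12) is the entropic BSDE of [5, 20].

The closest results on time-inconsistent control are the following.

- Hernández and Possamaï [11] treat non-Markovian problems and prove well-posedness when only the drift is controlled.
- Possamaï and Rodriguez Polo [19] allow the cost to depend on the current state, for Markovian problems with uncontrolled volatility. They also use the Itô–Wentzell formula on the diagonal.
- Lü, Ma and Wang [17] prove global well-posedness with controlled diffusion. Their problem is Markovian and uniformly elliptic, with a compact control set, and the cost depends on the initial time only. Their Remark 3.1 explains why their reduction fails when the cost depends on the initial state.
- Convergence of discrete equilibria is proved in [6] for mean-variance portfolios, and in [8] near a given smooth, uniformly elliptic equilibrium. Equilibrium portfolios for monotone mean-variance preferences are studied in [24].

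System (1.2)–(1.3) is an infinite-dimensional quadratic BSDE with a loss of derivatives in $z$. Even finite quadratic systems may have no solution [10]. Contraction in BMO for small data goes back to Tevzadze [22], and the use of intervals with small BMO norm is central in [14]. The second step of Theorem 2.1 is a path-space version of the classical oscillation argument for Hölder continuity. For Markovian quadratic systems, Hölder estimates are the basis of [25], and they are obtained through a change of measure in [13]. Our step uses no smoothing and gives no explicit modulus.

S. Wang [23] shows, for a different two-dimensional quadratic system, that uniqueness can fail with merely measurable terminal data. We do not know whether this happens here.

### 3.4 Example: Cressie–Read penalties

Let $p>1$ and $f(z)=(z^p-pz+p-1)/(p(p-1))$. Then (H1)–(H2) hold, and (2.1) has the form
$$
\varphi_t(z)=zY_t+\frac{z^pm_t-pz+p-1}{p(p-1)},\qquad Y_t=E_t^Q[\mathcal U_{t,T}],\qquad m_t\ge1.
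$$
System (1.2)–(1.3) becomes
$$
\begin{aligned}
dY&=(\delta Y-U-\eta\cdot\zeta^Y)dt+\zeta^Y\cdot dW,&Y_T&=\bar U,\\
dm&=\big(\delta(m-1)-\tfrac12p(p-1)|\eta|^2m-p\,\eta\cdot\zeta^m\big)dt+\zeta^m\cdot dW,&m_T&=1,
\end{aligned}
$$
with $\eta=-(\zeta^Y+\zeta^m/(p-1))/m$.

Under (A1)–(A2), this fully coupled quadratic system has exactly one solution with $Y,m$ bounded and $m\ge1$. Indeed, for any such solution,
$$S_{0,t}Z_{0,t}^pm_t+\int_0^t\delta_sS_{0,s}Z_{0,s}^pds$$
is a nonnegative local martingale. Hence $Z_{0,\cdot}$ is bounded in $L^p$ over stopping times, and Doob's inequality puts the solution in the class of Theorem 2.2.

Commitment changes the answer qualitatively. Take $p=2$ and $\delta=U=0$. The minimizer of $J_0$ over absolutely continuous models has density $(c-\bar U)^+$, for a constant $c$. This density vanishes with positive probability as soon as $\operatorname{ess\,sup}\bar U-E\bar U>1$. The equilibrium model, which is also the limit of backward induction, remains equivalent to $P$.

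## 4. Appendix

### 4.1 Proof of Proposition 2.1

As in [12], we use Lebesgue differentiation. Let $t$ be a Lebesgue point of $\mathfrak a^2$, $F$ and $m$, viewed as $L^1(P)$-valued functions of time. Almost every $t$ has this property.

Let $v$ be bounded, and let $\hat Z$ be the density of $\eta+v$ started at $t$. Let $\sigma$ be its exit time from $(1/2,2)$, and put $\sigma_\varepsilon=\sigma\wedge(t+\varepsilon)$. The variable $\kappa_\varepsilon=\sup_{t\le s\le\sigma_\varepsilon}|\hat Z_s-1|$ is at most $1$ and tends to zero. The averages $\varepsilon^{-1}\int_t^{t+\varepsilon}\mathfrak a^2$ converge in $L^1$. Hence
$$E\Big[\kappa_\varepsilon\int_t^{t+\varepsilon}\mathfrak a^2\Big]=o(\varepsilon).$$
Itô's formula then gives $P(\sigma\le t+\varepsilon)\le16E(\hat Z_{\sigma_\varepsilon}-1)^4=o(\varepsilon)$.

By (1.2) and the Itô–Wentzell formula,
$$
\begin{aligned}
J_t(\eta+v\mathbf 1_{[t,\sigma_\varepsilon]})-J_t(\eta)
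&=E_t\int_t^{\sigma_\varepsilon}S_{t,s}\Big[z\,v_s\cdot\big(\chi_s'+z\varphi_s''\eta_s\big)+\tfrac12z^2|v_s|^2\varphi_s''\Big]_{z=\hat Z_s}ds\\
&=E_t\int_t^{\sigma_\varepsilon}\big(v_s\cdot F_s+\tfrac12m_s|v_s|^2\big)ds+o(\varepsilon).
\end{aligned}\tag{4.1}
$$
The error is measured in $L^1$. It is $o(\varepsilon)$ because the two integrands differ by $O((\kappa_\varepsilon+\varepsilon)\mathfrak a_s)$.

Suppose $F=0$. Since $f\ge0$, the cost remaining at $\sigma$ is at least $-2A$ for any deviation, while $\varphi_\sigma(\hat Z_\sigma)$ is bounded. Therefore
$$J_t(\eta+v\mathbf 1_{[t,t+\varepsilon]})\ge J_t(\eta+v\mathbf 1_{[t,\sigma_\varepsilon]})-O\big(P_t(\sigma\le t+\varepsilon)\big).$$
By (4.1), $\eta$ is an equilibrium.

Conversely, let $\eta$ be an equilibrium. Define $\sigma$ from a constant $v_0\in\mathbb Q^d$, and use the deviation $v_0\mathbf 1_{[t,\sigma]}$. Dividing (4.1) by $\varepsilon$ gives $v_0\cdot F_t+\frac12m_t|v_0|^2\ge0$ a.s. As $v_0$ is arbitrary, $F_t=0$. $\square$

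### 4.2 Proof of Proposition 2.3

Let $\bar m_t=E_t[\Phi''(1)]$, so that $C^{-1}\le\bar m\le C$. Define
$$\Gamma(\eta)=\eta-F(\eta)/\bar m.$$
Fix $\eta,\hat\eta\in\mathcal B_r$ with $\varepsilon\le r\le r_0$, a stopping time $\tau$, and the corresponding $\bar\Phi$. Write $S,Z$ for $S_{\tau,\cdot},Z_{\tau,\cdot}$. Hats denote the objects attached to $\hat\eta$. Put
$$
\vartheta=\varepsilon+|\Phi-\bar\Phi|_*+\sup|\log Z|+\sup|\log\hat Z|,\qquad\Delta=\sup|\log Z-\log\hat Z|.
$$
Flatness, (B1), and the Burkholder–Davis–Gundy and Hölder inequalities give
$$
\|\Lambda\vartheta\|_{16,\tau}\le Cr,\qquad\|\Delta\|_{3,\tau}\le C[\eta-\hat\eta]_{4,\tau}.\tag{4.2}
$$

*First step: linearization.* Decompose
$$
M_b(y)=\int_\tau^bS_sc_s(yZ_s)ds+S_b\Phi(yZ_b)=\bar\Phi(y)+D\bar\Phi(y)(Z_b-1)+\Xi(y).
$$
We claim that
$$|\Xi|_{\mathbb H}\le\Lambda\vartheta,\qquad|\Xi-\hat\Xi|_{\mathbb H}\le\Lambda\vartheta\Delta.$$
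The running integral contributes $\Lambda\varepsilon$ and $\Lambda\varepsilon\Delta$ respectively, by (2.9). The other terms of the first bound follow directly from (2.9).

For the second bound, the derivative of $S_b\Phi(yZ_b)-D\bar\Phi(y)Z_b$ with respect to $\log Z_b$ is
$$
(S_b-1)D\Phi(yZ_b)+D(\Phi-\bar\Phi)(yZ_b)+\big[D\bar\Phi(yZ_b)-D\bar\Phi(y)\big]+D\bar\Phi(y)(1-Z_b).
$$
Each term has $\mathbb H$-norm at most $\Lambda\vartheta$, uniformly for values between $Z_b$ and $\hat Z_b$. This proves the claim.

Let $\zeta$ be the integrand of the martingale $E_t\Xi$. By (4.2),
$$
[\zeta]_{2,\tau}\le Cr,\qquad[\zeta-\hat\zeta]_{2,\tau}\le Cr[\eta-\hat\eta]_{4,\tau}.\tag{4.3}
$$
Since $n=Z\eta\,D\bar\Phi+\zeta$, formula (2.6) gives
$$
F=g\eta+S^{-1}D\zeta(1/Z),\qquad g_t=S_t^{-1}Z_t(D^2\bar\Phi)(1/Z_t)-\lambda_t.
$$
Here $D^2\bar\Phi(1)=\bar\Phi'(1)+\bar\Phi''(1)$, and
$$\lambda_t=E_t\Big[\int_t^bS_{t,s}Dc_s(Z_{t,s})ds+S_{t,b}D\Phi(Z_{t,b})\Big].$$
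Consequently
$$
|g_t-\bar m_t|\le\Lambda\vartheta+E_t[\Lambda\vartheta],\qquad|g_t-\hat g_t|\le\Lambda\Delta+E_t[\Lambda\Delta].\tag{4.4}
$$

*Second step: contraction.* We have
$$
\begin{aligned}
-\bar m\big(\Gamma(\eta)-\Gamma(\hat\eta)\big)={}&(g-\bar m)(\eta-\hat\eta)+(g-\hat g)\hat\eta+S^{-1}D(\zeta-\hat\zeta)(1/Z)\\
&+S^{-1}\big[D\hat\zeta(1/Z)-D\hat\zeta(1/\hat Z)\big].
\end{aligned}
$$
By (2.9), the last two terms are bounded by $\Lambda|\zeta-\hat\zeta|_{\mathbb H}$ and $\Lambda\Delta|\hat\zeta|_{\mathbb H}$. Apply the Cauchy–Schwarz and Doob inequalities to each term, with (4.2)–(4.4). This gives
$$
[\Gamma(\eta)-\Gamma(\hat\eta)]_{1,\tau}\le Cr[\eta-\hat\eta]_{4,\tau}.\tag{4.5}
$$
The first step with $\eta=\hat\eta=0$ also gives $[\Gamma(0)]_{1,\tau}\le C\varepsilon$.

By (B1), we can choose $r_0$ and then $\varepsilon_0$ so that $\Gamma$ maps $\mathcal B_{r_0}$ into itself, with Lipschitz constant $1/2$. Its fixed point $\eta^\circ$ has norm at most $2\|\Gamma(0)\|_{BMO}\le C\varepsilon$. If the data depend only on the increments of $W$ after $a$, so do the iterates $\Gamma^k(0)$. This proves (i).

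*Third step: stability.* Put $Y=(\int_\tau^b|\eta-\hat\eta|^2)^{1/2}$. Inequality (4.5) holds at every stopping time after $\tau$. So (B3) applies to $(\int_\tau^\cdot|\Gamma(\eta)-\Gamma(\hat\eta)|^2)^{1/2}$, with dominating variable $Cr\sup_t(E_tY^4)^{1/4}$. By Doob's inequality, after decreasing $r_0$ and $\varepsilon_0$ if necessary,
$$[\Gamma(\eta)-\Gamma(\hat\eta)]_{8,\tau}\le\tfrac12[\eta-\hat\eta]_{8,\tau}.$$
Since $\eta-\eta^\circ=\Gamma(\eta)-\Gamma(\eta^\circ)+F(\eta)/\bar m$, we get
$$[\eta-\eta^\circ]_{8,\tau}\le C[F(\eta)]_{8,\tau}.$$
By (2.9) and (4.2),
$$|\varphi_\tau^\eta-\varphi_\tau^{\hat\eta}|_*\le E_\tau[\Lambda\Delta]\le C[\eta-\hat\eta]_{8,\tau}.$$
The identity $F=\bar m(\eta-\Gamma(\eta))$ bounds $F$ in BMO. The bound $|M_b-\bar\Phi|_{\mathbb H}\le\Lambda\vartheta$ gives $[n]_{16,\tau}\le Cr$. This proves (ii).

For (iii), evaluate both sets of data at the same control $\tilde\eta$. Then
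$$|M_b-\tilde M_b|_*\le\Lambda\mathfrak d,\qquad|\lambda_t-\tilde\lambda_t|\le E_t[\Lambda\mathfrak d],\qquad|S^{-1}-\tilde S^{-1}|\le C\mathfrak d.$$
Also $[\tilde n]_{32,\tau}\le C$, because $|\tilde M_b|_*\le\Lambda$. Formula (2.6), with the Burkholder–Davis–Gundy, Doob and Hölder inequalities, gives
$$
[F(\tilde\eta)-\tilde F(\tilde\eta)]_{8,\tau}+|\varphi_\tau^{\tilde\eta}-\tilde\varphi_\tau|_*\le C\|\mathfrak d\|_{16,\tau}.
$$
Since $\tilde F(\tilde\eta)=0$, part (ii) completes the proof. $\square$

## References

1. Anderson E., Hansen L.P., Sargent T.J., A quartet of semigroups for model specification, robustness, prices of risk, and model detection. *J. Eur. Econ. Assoc.* 1, 2003.
2. Backhoff-Veraguas J., Tangpi L., On the dynamic representation of some time-inconsistent risk measures in a Brownian filtration. *Math. Financ. Econ.* 14, 2020.
3. Bensaid Z., Dumitrescu R., Matoussi A., Sabbagh W., Law-invariant BSDEs and dynamic risk measures: new characterizations. arXiv:2604.11382.
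4. Björk T., Khapko M., Murgoci A., On time-inconsistent stochastic control in continuous time. *Finance Stoch.* 21, 2017.
5. Bordigoni G., Matoussi A., Schweizer M., A stochastic control approach to a robust utility maximization problem. *Stochastic Analysis and Applications, Abel Symposium 2005*, Springer, 2007.
6. Czichowsky C., Time-consistent mean-variance portfolio selection in discrete and continuous time. *Finance Stoch.* 17, 2013.
7. Dellacherie C., Meyer P.-A., *Probabilities and Potential B*. North-Holland, 1982.
8. Desmettre S., Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. arXiv:2610.18376.
9. Faidi W., Matoussi A., Mnif M., Optimal stochastic control problem under model uncertainty with non-entropy penalty. arXiv:1302.0442.
10. Frei C., dos Reis G., A financial market with interacting investors: does an equilibrium exist? *Math. Financ. Econ.* 4, 2011.
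11. Hernández C., Possamaï D., Me, myself and I: a general theory of non-Markovian time-inconsistent stochastic control for sophisticated agents. *Ann. Appl. Probab.* 33, 2023.
12. Hu Y., Jin H., Zhou X.Y., Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium. *SIAM J. Control Optim.* 55, 2017.
13. Jackson J., On quasilinear parabolic systems and FBSDEs of quadratic growth. *Ann. Appl. Probab.* 34, 2024.
14. Jackson J., Žitković G., Existence and uniqueness for non-Markovian triangular quadratic BSDEs. *SIAM J. Control Optim.* 60, 2022.
15. Kazamaki N., *Continuous Exponential Martingales and BMO*. Lecture Notes in Math. 1579, Springer, 1994.
16. Kupper M., Schachermayer W., Representation results for law invariant time consistent functions. *Math. Financ. Econ.* 2, 2009.
17. Lü Q., Ma B., Wang H., Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784.
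18. Maccheroni F., Marinacci M., Rustichini A., Taboga M., Portfolio selection with monotone mean-variance preferences. *Math. Finance* 19, 2009.
19. Possamaï D., Rodriguez Polo M., Here, there and everywhere: state-dependent time-inconsistent stochastic control. arXiv:2603.22022.
20. Skiadas C., Robust control and recursive utility. *Finance Stoch.* 7, 2003.
21. Strotz R.H., Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.* 23, 1955.
22. Tevzadze R., Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Process. Appl.* 118, 2008.
23. Wang S., Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game. arXiv:2609.29762.
24. Wang Y., Chen Y., Liu J., Time-consistent portfolio selection with monotone mean-variance preferences. arXiv:2502.11052.
25. Xing H., Žitković G., A class of globally solvable Markovian quadratic BSDE systems and applications. *Ann. Probab.* 46, 2018.
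26. Yong J., Time-inconsistent optimal control problems and the equilibrium HJB equation. *Math. Control Relat. Fields* 2, 2012.
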